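# Characterizing When One 0-1 Loss Function Is More Forgiving Than Another

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a $\{0,1\}$-valued loss $\ell'$ *at least as forgiving* as $\ell$ if every hypothesis class that is PAC-learnable under $\ell$ is also learnable under $\ell'$. We show how to read this relation off the two loss matrices, which may be infinite. We define a deficiency $\Delta(\ell,\ell')$ and prove that it equals the largest irreducible excess $\ell'$-risk of an $\ell$-learnable class. This holds for every $\ell'$ when $\ell$ is sparse, as the 0-1 loss is, and for any two losses of finite height. We use it to determine exactly which losses are characterized by the DS dimension and which by the Generalized Natarajan dimension. We also characterize the corresponding order for uniform convergence, for all pairs of losses.

## 1 Introduction

Many classification tasks accept more than one output. A predicted graph may only need to be isomorphic to the label, and a predicted point may only need to be near it. Trauger, Trauger and Tewari [1] call such losses forgiving. They show that their Generalized Natarajan dimension characterizes learnability when there are finitely many inequivalent outputs and no output is dominated by another.

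They also observe that accepting more outputs can increase this dimension. The number of zeros in a loss matrix is therefore a poor measure of how much it forgives a learner. We ask what the right comparison is: **for which pairs $\ell,\ell'$ is every $\ell$-learnable class also $\ell'$-learnable?**

Our contributions are the following.

1. We define the deficiency of one loss relative to another. For a broad family of pairs, we prove that it is exactly the worst irreducible excess risk caused by changing the loss. In particular, we find all losses that are at least as forgiving as the 0-1 loss.
2. We show that the DS dimension, taken after merging equivalent outputs, characterizes a loss exactly when no output is dominated and every nontrivial label accepts boundedly many outputs. This determines when the Natarajan/DS picture carries over to infinite output spaces, a question raised in [1]. It also shows that the assumptions of [1] are necessary for its theorem.
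3. We characterize, for all pairs of losses, when uniform convergence transfers from one to the other.
4. We show that natural relaxations can destroy learnability. Examples are accepting isomorphic graphs, accepting partial matches, and enlarging a tolerance radius in the plane.

Section 2 fixes notation and Section 3 describes the losses we consider. Section 4 gives the characterizations, Section 5 applies them, and Section 6 lists what remains open. The longer proofs are in the appendices.

### 1.1 Related Works

Most work on learnability fixes a loss and varies the class. The 0-1 loss is characterized by the Natarajan dimension for finitely many labels [2, 3] and by the DS dimension in general [4, 5]. Bressan et al. [6] treat finite cost matrices through cube dimensions. Hanneke et al. [7] characterize the learning of set-valued hypotheses with boundedly many correct answers, and compare several kinds of feedback for that task. Equivalences within particular families of ranking losses appear in [8]. As far as we know, there is no earlier necessary and sufficient condition for comparing general losses on an infinite output space.

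Our question is analogous to the comparison of experiments by Blackwell and Le Cam [9, 10], from which we take the word deficiency. Sevetlidis [11] orders losses differently, by the Bayes-relevant information they require under a fixed distribution.

We borrow several ideas. Running a learner on many guessed labelings and validating the results is the method of Hopkins et al. [12]; see also [13]. Truncating a countable set at the largest observed element is used in [14]. Outputs that reveal the identity of the hypothesis go back to [15], and tree classes whose outputs reveal the path to the root appear in [16]. Finite height is the condition of being semi-ladder-free [17]. The Ramsey argument in Theorem 3 is the standard link between VC dimension and alternation in model theory [18].

## 2 Background and Notation

All input, output and label spaces are nonempty and countable. A loss is a map $\ell:\mathcal Z\times\mathcal Y\to\{0,1\}$. A label $y$ *accepts* $z$ if $\ell(z,y)=0$ and *rejects* it otherwise. Following [1], put
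$$\sigma(z)=\{y:\ell(z,y)=0\},\qquad \tau(y)=\{z:\ell(z,y)=0\}.$$
Outputs with the same $\sigma$ are *equivalent*, as are labels with the same $\tau$. An output $z$ is *dominated* if $\sigma(z)\subsetneq\sigma(w)$ for some $w$. A second loss $\ell'$ has the same outputs, its own label space $\mathcal Y'$, and maps $\sigma',\tau'$. The 0-1 loss on $\mathcal Z$ is $\ell_{0-1}$. The risk of a predictor $f$ under a distribution $D$ is $L_D(f)$.

**Definition 1 (Learnability).** A nonempty class $\mathcal H\subseteq\mathcal Z^{\mathcal X}$ is *$\ell$-learnable* if, for all $\epsilon,\delta>0$, some learner $A$ with a finite sample size satisfies $L_D(A(S))\le\inf_{h\in\mathcal H}L_D(h)+\epsilon$ with probability at least $1-\delta$, for every $D$. Its *irreducible excess risk* is
$$\mathcal E_\ell(\mathcal H)=\max\Big\{0,\ \inf_{n,A}\ \sup_D\Big(\mathbb E_{S\sim D^n}L_D(A(S))-\inf_{h\in\mathcal H}L_D(h)\Big)\Big\}.$$

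Learners may be randomized and may return any predictor. The definition in [1] requires a predictor in $\mathcal H$, but with infinitely many outputs that is restrictive even for the 0-1 loss [4]. A learnable class has $\mathcal E_\ell(\mathcal H)=0$. It is also *realizably learnable*: the expected risk can be made arbitrarily small, uniformly over distributions under which some $h\in\mathcal H$ has risk zero.

The *Natarajan dimension* is the largest $n$ for which the restriction of $\mathcal H$ to some $n$ inputs contains a product of two-element sets. The *DS dimension* asks only for a finite nonempty set of vectors in which each vector has, for every coordinate, a neighbor differing in that coordinate alone. So it is at least the Natarajan dimension. The dimension $GNdim(\mathcal H,\ell)$ of [1] is the Natarajan dimension of $\sigma\circ\mathcal H$.

We use two results of [5]. A class is $\ell_{0-1}$-learnable if and only if its DS dimension is finite. Also, some class with countably many inputs and outputs has Natarajan dimension $1$ and infinite DS dimension.

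**Definition 2 (Conflict).** For $B\subseteq\mathcal Y$, let
$$\operatorname{conf}_\ell(B)=\sup_p\ \inf_{z\in\mathcal Z}\ \mathbb P_{y\sim p}\big(\ell(z,y)=1\big),$$
where $p$ ranges over finitely supported distributions on $B$. The empty set has conflict $0$.

If some $j$ labels in $B$ accept no common output, then $\operatorname{conf}_\ell(B)\ge1/j$. If $B$ is finite, the minimax theorem gives a random output that each label in $B$ rejects with probability at most $\operatorname{conf}_\ell(B)$. We call it a *hedge* for $B$.

To handle infinite sets of labels, enumerate $\mathcal Y$. For a sample $S$ of size $m$, let $\mathcal Y_S$ be the shortest initial segment containing its labels. By exchangeability, a fresh label satisfies
$$\mathbb P(y\notin\mathcal Y_S)\le 1/(m+1).\tag{1}$$

**Lemma 1 (Validation).** Suppose a procedure turns $m$ examples into a list of at most $L$ predictors such that, for every $D$ and every $h\in\mathcal H$,
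$$\mathbb E\min_{f\text{ in the list}}D\big(\ell(h(x),y)=0,\ \ell(f(x),y)=1\big)\le\beta .$$
Then $\mathcal E_\ell(\mathcal H)\le\beta$. If such procedures exist for all $\beta>0$, then $\mathcal H$ is $\ell$-learnable.

*Proof.* The displayed probability bounds $L_D(f)-L_D(h)$. Minimize the empirical risk over the list on $n$ fresh examples. By Hoeffding's inequality, this adds an error that tends to zero with $n$, uniformly in $D$, both in expectation and in probability. For the last statement, apply Markov's inequality to the displayed minimum with a nearly optimal $h$. ∎

## 3 Setup

**Definition 3 (Forgiveness order).** We write $\ell\preceq\ell'$ if every $\ell$-learnable class, on any input space, is $\ell'$-learnable.

We use three properties of a loss.

- **Finite height.** The *height* is the largest $k$ for which some labels give a chain
$$\mathcal Z\supsetneq\tau(y_1)\supsetneq\tau(y_1)\cap\tau(y_2)\supsetneq\dots\supsetneq\tau(y_1)\cap\dots\cap\tau(y_k).$$
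Equivalently, there are outputs $z_1,\dots,z_k$ such that $y_j$ rejects $z_j$, and $y_i$ accepts $z_j$ whenever $i<j$.
- **Sparsity.** Merge equivalent outputs and equivalent labels. The loss is *sparse* if, for some $d$, every accepted pair $(z,y)$ can be assigned to either $z$ or $y$ so that each output and each label receives at most $d$ pairs.
- **Finite VC dimension.** The set system $\{\sigma(z):z\in\mathcal Z\}$ has finite VC dimension.

Sparse losses include all losses with finitely many inequivalent outputs, and hence all those in [1]. They also include infinite versions of the applications in [1]: classification up to any equivalence relation, set learning with bounded sets, and list learning with bounded lists.

Sparsity implies finite height. The $k$ outputs and $k$ labels witnessing a chain are pairwise inequivalent and span at least $\binom k2$ accepted pairs, so $\binom k2\le2kd$. Finite height also covers labels that are affine subspaces of $\mathbb Q^m$, and the partial matches of Section 5.2. It implies finite VC dimension, since $k$ shattered labels give a chain of length $k$.

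A *flat* is an intersection of sets $\tau(y)$, where the empty intersection is $\mathcal Z$. If the height is $k$, then any family of labels has a subfamily of at most $k$ labels with the same intersection. To find it, keep adding a label that shrinks the current intersection.

## 4 The Deficiency of a Pair of Loss Functions

**Definition 4 (Closure).** Let $T\subseteq\mathcal Z$ and $r\ge1$. An output $w$ lies in the *$r$-closure* $\operatorname{cl}_r(T)$ if $T$ cannot be covered by $r$ or fewer sets $\tau(y)$ whose labels $y$ all reject $w$.

This closure is defined by $\ell$. We apply it to the labels of $\ell'$.

**Definition 5 (Deficiency).** Put
$$\sigma'_r(w)=\{y'\in\mathcal Y':w\in\operatorname{cl}_r(\tau'(y'))\},\qquad \kappa_r=\sup_{w\in\mathcal Z}\operatorname{conf}_{\ell'}(\sigma'_r(w)).$$
The sequence $\kappa_r$ is nonincreasing. The *deficiency* is $\Delta(\ell,\ell')=\lim_{r\to\infty}\kappa_r$.

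Thus $\sigma'_r(w)$ consists of the labels of $\ell'$ that $r$ labels of $\ell$ cannot separate from $w$. The deficiency measures how hard it is to satisfy all of them together. Its definition involves no inputs and no hypothesis class.

### 4.1 Characterizing the Forgiveness Order

**Theorem 1.** Suppose that either

- $\ell$ is sparse and $\ell'$ is arbitrary, or
- $\ell$ has finite height and $\ell'$ has finite VC dimension.

Then
$$\max_{\mathcal H\ \ell\text{-learnable}}\mathcal E_{\ell'}(\mathcal H)=\Delta(\ell,\ell'),$$
and $\ell\preceq\ell'$ if and only if $\Delta(\ell,\ell')=0$.

The theorem follows from the next two lemmas, which give necessity and sufficiency.

**Lemma 2.** Under the hypotheses of Theorem 1, some $\ell$-learnable class $\mathcal H\subseteq\mathcal Z^{\mathbb N}$ has $\mathcal E_{\ell'}(\mathcal H)\ge\Delta(\ell,\ell')$. The lower bound uses only realizable distributions.

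*Proof Sketch.* Each input $i$ has a default output $w_i$ and an independent random $\ell'$-label that is hard to satisfy. The target's output at $i$ satisfies that label and also encodes all earlier labels. An $\ell$-label at $i$ either accepts $w_i$ or reveals this history up to boundedly many possibilities. This gives a compression scheme for $\ell$, while the $\ell'$-labels remain independent. The full proof is in Appendix A.

**Lemma 3.** Let $\ell$ have finite height and let $\ell'$ be arbitrary. If $\mathcal H$ is realizably $\ell$-learnable, then $\mathcal E_{\ell'}(\mathcal H)\le\Delta(\ell,\ell')$. If also $\Delta(\ell,\ell')=0$, then $\mathcal H$ is $\ell'$-learnable.

*Proof Sketch.* Each set $\tau'(y')$ is covered by boundedly many flats that lie inside its $r$-closure. On the training examples, we guess which flat contains the target's output. The $\ell$-learner then usually predicts an output $w$ in the corresponding flat of a test example, so the test label lies in $\sigma'_r(w)$. We finish by hedging. The full proof is in Appendix B.

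When both losses have finite height, the criterion takes a simpler form.

**Corollary 1.** Let $\ell$ and $\ell'$ have finite height. Then $\ell\preceq\ell'$ if and only if there are an integer $r$ and a map $\phi:\mathcal Z\to\mathcal Z$ with
$$\phi\big(\operatorname{cl}_r(\tau'(y'))\big)\subseteq\tau'(y')\qquad\text{for all }y'\in\mathcal Y'.$$

*Proof.* Let $k'\ge1$ bound the height of $\ell'$. A set of its labels either accepts a common output or has conflict at least $1/k'$. So $\Delta=0$ exactly when, for some $r$, each $\sigma'_r(w)$ accepts a common output $\phi(w)$. ∎

For $\ell=\ell_{0-1}$, the $r$-closure of $T$ is $T$ if $|T|\le r$, and is $\mathcal Z$ otherwise. Theorem 1 therefore identifies all losses that are at least as forgiving as the 0-1 loss.

**Corollary 2.** Let $\ell'$ be any loss, and let $B_r$ be the set of its labels that accept more than $r$ outputs. Then $\ell_{0-1}\preceq\ell'$ if and only if
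$$\lim_{r\to\infty}\ \sup_{w}\ \operatorname{conf}_{\ell'}(\sigma'(w)\cup B_r)=0.$$

So the only labels that can cause trouble are those that accept many outputs.

### 4.2 Relation to Other Dimensions

A dimension *characterizes* $\ell$ if it is finite exactly on the $\ell$-learnable classes. The direct analogue of $GNdim$ for infinite output spaces is $DS(\sigma\circ\mathcal H)$.

**Theorem 2.** Let $\ell$ be any loss.

1. $DS(\sigma\circ\mathcal H)$ characterizes $\ell$ if and only if no output is dominated and, for some $k$, each label accepts either all outputs or at most $k$ inequivalent outputs.
2. $GNdim(\mathcal H,\ell)$ characterizes $\ell$ if and only if no output is dominated and there are finitely many inequivalent outputs.

*Proof.* Merge equivalent outputs, which changes no risk. The case $|\mathcal Z|=1$ is trivial, so assume $|\mathcal Z|\ge2$.

Suppose the conditions in part 1 hold. Then $B_k\subseteq\sigma(w)$ for every $w$, so Corollary 2 gives $\ell_{0-1}\preceq\ell$. The loss is also sparse: assign each pair to its label, except that pairs with the all-accepting label go to their outputs. For $z\ne w$, some label accepts $z$ and rejects $w$, so $\operatorname{cl}_1(\{z\})=\{z\}$. Corollary 1 gives $\ell\preceq\ell_{0-1}$. This proves sufficiency in part 1. Sufficiency in part 2 follows because the Natarajan dimension characterizes $\ell_{0-1}$ on a finite output space [3].

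Conversely, suppose either dimension characterizes $\ell$. Then $\ell_{0-1}\preceq\ell$, and every $\ell$-learnable class has finite Natarajan dimension.

*Step 1: there is $\epsilon_0>0$ with $\operatorname{conf}_\ell(\sigma(a)\cup\sigma(b))\ge\epsilon_0$ for all $a\ne b$.* Otherwise, choose pairs $a_i\ne b_i$ with conflict at most $1/i$. The class $\prod_{i\ge1}\{a_i,b_i\}$ has infinite Natarajan dimension. Given $m$ examples, list the $2^m$ behaviors of the class on inputs $1,\dots,m$. Extend each to inputs $i>m$ by a hedge for $(\sigma(a_i)\cup\sigma(b_i))\cap\mathcal Y_S$. By (1), Lemma 1 applies with $\beta=2/m$. So the class is learnable, a contradiction. In particular, no output is dominated.

*Step 2: for some $k$, each singleton $\{a\}$ is an intersection of at most $k$ sets $\tau(y)$.* By Corollary 2, choose $k$ with $\operatorname{conf}_\ell(\sigma(w)\cup B_k)<\epsilon_0$ for all $w$. For $a\ne w$, Step 1 gives $\sigma(a)\not\subseteq\sigma(w)\cup B_k$. So some label accepts $a$, rejects $w$, and accepts at most $k$ outputs. Start with one such label and use at most $k-1$ more to exclude its other outputs.

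*Step 3: for some $r$, every label in $B_r$ accepts all outputs.* Choose $r$ with $\operatorname{conf}_\ell(\sigma(a)\cup B_r)<1/(k+1)$ for all $a$. Suppose $y\in B_r$ rejects $a$. Together with the labels from Step 2, it gives at most $k+1$ labels in $\sigma(a)\cup B_r$ that accept no common output. This contradicts the choice of $r$.

The conditions in part 1 therefore hold, and the DS dimension characterizes $\ell$. If $GNdim$ characterizes $\ell$ as well, the two dimensions are finite on the same classes. The separating example of [5] then forces $\mathcal Z$ to be finite. ∎

We next consider the VC dimension of the loss class $\ell\circ\mathcal H$, whose finiteness is equivalent to uniform convergence. For a finite sequence $\mathbf z$ of outputs, define
$$\operatorname{alt}_\ell(\mathbf z)=\max_y\big|\{j:\ell(z_j,y)\ne\ell(z_{j+1},y)\}\big|.$$
Passing to a subsequence cannot increase this number.

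**Theorem 3.** For any losses $\ell$ and $\ell'$, the following are equivalent.

1. For every class, $VC(\ell\circ\mathcal H)<\infty$ implies $VC(\ell'\circ\mathcal H)<\infty$.
2. For every $a$ there is $b$ such that $\operatorname{alt}_\ell(\mathbf z)\le a$ implies $\operatorname{alt}_{\ell'}(\mathbf z)\le b$.

*Proof.* Suppose statement 2 fails for some $a$. For each $n$, passing to a subsequence gives outputs $z^n_0,\dots,z^n_{2^{n+1}-1}$ with $\ell$-alternation at most $a$, and a label $y'_n$ with $\ell'(z^n_j,y'_n)=j\bmod2$. Take disjoint blocks of inputs $\{x_{n,1},\dots,x_{n,n}\}$. For $0\le\theta<2^n$ with binary digits $\theta_1,\dots,\theta_n$, set
$$h_{n,\theta}(x_{n,i})=z^n_{2\theta+\theta_i}.\tag{2}$$
Outside its own block, every hypothesis takes the same fixed output. The $\ell'$-loss class shatters the $n$ examples $(x_{n,i},y'_n)$, so its VC dimension is infinite.

As $\theta$ increases, the $\ell$-loss on any example in block $n$ changes at most $a$ times. Take $m$ examples, of which $m_n$ lie in block $n$. The hypotheses of block $n$ give at most $am_n+1$ loss patterns, and all blocks with $m_n=0$ give the same pattern. The total is at most $(a+1)m+1$. So the $\ell$-loss class has finite VC dimension, and statement 1 fails.

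Now suppose $VC(\ell\circ\mathcal H)<\infty=VC(\ell'\circ\mathcal H)$. A binary matrix has finite VC dimension exactly when its transpose does. So for some $d$, any $d$ hypotheses have a pattern in $\{0,1\}^d$ that no $\ell$-example produces. There are also arbitrarily long sequences of hypotheses on which $\ell'$-examples produce every pattern.

Color each increasing $d$-tuple of such a sequence by a missing $\ell$-pattern. Ramsey's theorem gives arbitrarily long subsequences $h_1,\dots,h_M$ all of whose $d$-tuples miss the same pattern. An alternating word of length $2d$ contains every word of length $d$ as a subsequence. Hence the loss on each $\ell$-example changes fewer than $2d$ times along $h_1,\dots,h_M$. On some $\ell'$-example $(x,y')$ it changes $M-1$ times. The sequences $h_1(x),\dots,h_M(x)$ violate statement 2 with $a=2d$. ∎

## 5 Applications of Characterization

### 5.1 Classifying up to Equivalence

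For a partition $P$ of $\mathcal Z$, let $\ell_P$ be the loss whose labels are the blocks of $P$, each accepting its own members.

**Corollary 3.** Let $Q$ have at least two blocks. Then $\ell_P\preceq\ell_Q$ if and only if, for some $r$, each block of $Q$ is a union of at most $r$ blocks of $P$.

*Proof.* The set $\sigma'_r(w)$ consists of the $Q$-blocks that meet the $P$-block of $w$, together with those that meet more than $r$ blocks of $P$. It always contains the $Q$-block of $w$. By Corollary 1, we need an $r$ for which it contains nothing else, for any $w$. Since every $Q$-block has some $w$ outside it, this is the stated condition. ∎

Now let $\mathcal Z$ consist of all graphs on $\{1,\dots,n\}$, over all $n$, and let $Q$ be the partition into isomorphism classes. For every $r$, infinitely many blocks have more than $r$ members. Any $j$ blocks have conflict $1-1/j$, so $\Delta(\ell_{0-1},\ell_Q)=1$.

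Thus some class is learnable when the exact graph is required, but has the largest possible irreducible excess risk when any isomorphic graph is accepted. By Corollary 3, this cannot happen when the number of vertices is bounded.

### 5.2 Lists and Partial Matches

Let $\mathcal Z$ consist of the $d$-element subsets of $\mathbb N$, where $d\ge2$. Under the list loss, a label $y\in\mathbb N$ accepts the lists that contain it. This loss is sparse and has $\operatorname{cl}_1(\{z\})=\{z\}$, so $\ell_{\rm list}\preceq\ell_{0-1}$. In the other direction, every label accepts infinitely many lists, and $M$ labels have conflict at least $1-d/M$. Hence $\Delta(\ell_{0-1},\ell_{\rm list})=1$. The list loss is strictly less forgiving than asking for the exact list.

Partial matches give longer chains of this kind. Let $\mathcal Z=\mathcal Y=\mathbb N^m$, and let $\ell_t(z,y)=0$ when $z$ and $y$ agree in at least $t$ coordinates.

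**Corollary 4.** For $1\le t,t'\le m$, the deficiency $\Delta(\ell_t,\ell_{t'})$ is $0$ if $t\le t'$ and $1$ otherwise. So each decrease of $t$ strictly shrinks the family of learnable classes.

*Proof.* We first check that $\ell_t$ has finite height. In a chain, color each pair $i<j$ by $t$ coordinates on which $y_i$ and $z_j$ agree. If $i<j<l$ were a monochromatic triple, then $z_j=y_i=z_l=y_j$ on those coordinates, and $y_j$ would accept $z_j$. Ramsey's theorem therefore bounds the height, and Theorem 1 applies.

Let $t\le t'$, and suppose $y'$ rejects $w$ under $\ell_{t'}$. For each set $I$ of $t'$ coordinates, choose $t$ of them, including one where $w$ and $y'$ differ. Form a label that equals $y'$ on those $t$ coordinates and differs from $w$ on all others. Under $\ell_t$, it rejects $w$ and accepts every output that agrees with $y'$ on $I$. Thus $\sigma'_r(w)\subseteq\sigma'(w)$ for $r=\binom m{t'}$, and $\Delta=0$.

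Let $t>t'$. Given $y'$ and finitely many labels of $\ell_t$, choose an output that equals $y'$ on $t'$ coordinates and elsewhere takes values unused by those labels. It lies in $\tau'(y')$ and all those labels reject it. Hence $\sigma'_r(w)=\mathcal Y$ for all $r$ and $w$. Each output is accepted by at most $m$ of the labels $(j,\dots,j)$, so $\Delta=1$. ∎

### 5.3 Thresholding a Metric

Let $\mathcal Z=\mathcal Y=\mathbb Q^2$, and let $\ell_\rho(z,y)=0$ when $\|z-y\|_2\le\rho$.

**Proposition 1.** For all $0<\rho<\rho'$, some class has $VC(\ell_\rho\circ\mathcal H)<\infty$ and $\mathcal E_{\ell_{\rho'}}(\mathcal H)\ge1/2$. Nevertheless, $\Delta(\ell_\rho,\ell_{\rho'})=0$.

The proof is in Appendix C. Any increase in the tolerance can therefore make a class unlearnable, even one that empirical risk minimization learned before. The proposition also shows that finite height cannot be weakened to finite VC dimension in Lemma 3.

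## 6 Conclusion and Future Work

We have compared losses by the classes they make learnable. Under the hypotheses of Theorem 1, the worst cost of changing the loss is an explicit function of the two matrices. For uniform convergence, Theorem 3 compares all pairs of losses.

We have not characterized the learnability order for all pairs. We do not know whether Lemma 2 holds for every $\ell$ of finite height and every $\ell'$. Beyond finite height, Proposition 1 shows that a different criterion is needed. It would also be interesting to find the optimal increase in sample complexity when $\ell\preceq\ell'$.

## Appendix A. Zero Deficiency Is Necessary: Proof of Lemma 2

Write $\Delta=\Delta(\ell,\ell')$ and let $k$ be the height of $\ell$. We may assume $\Delta>0$.

### A.1 Constructing Namings

A *naming* of size $N$, ambiguity $c$ and strength $v$ consists of an output $w$, sets $Z_1,\dots,Z_N\subseteq\mathcal Z$, and a finitely supported distribution $p$ on $\mathcal Y'$, with the following properties.

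- **(N1)** If $y\in\mathcal Y$ rejects $w$, then $\tau(y)$ meets $Z_\theta$ for at most $c$ indices $\theta$.
- **(N2)** If $y'\in\operatorname{supp}p$, then $\tau'(y')$ meets every $Z_\theta$.
- **(N3)** Each output is rejected by $y'\sim p$ with probability at least $v$.

**Lemma 4.** Under the hypotheses of Theorem 1, there is $c$ such that namings of ambiguity $c$ exist for every size $N$ and every strength $0<v<\Delta$.

*Proof.* Put $\eta=(\Delta-v)/2$. For any $r$ we have $\kappa_r\ge\Delta$. So there are an output $w$ and a finitely supported $p$ on $\sigma'_r(w)$ that rejects each output with probability at least $\Delta-\eta$. By the definition of closure:

$(*)$ Given $y'\in\operatorname{supp}p$ and at most $r$ labels of $\ell$ that reject $w$, some output in $\tau'(y')$ is rejected by all of them.

In each case below, $r$ is fixed before $w$ and $p$.

**Case 1: $\ell$ is sparse, with parameter $d$.** Choose $m$ with $N(1-N^{-(d+1)})^m\le\eta$, and take $r=(d+1)m$. Keep one label of $\ell$ from each equivalence class.

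For each output $z$, choose a set $O(z)$ of at most $d+1$ labels that accept $z$ and reject $w$. It must contain every such label whose pair is assigned to the class of $z$, and it must be nonempty whenever any label accepts $z$ and rejects $w$. Make the same choice for equivalent outputs. Color the labels independently and uniformly with $1,\dots,N$, and set
$$Z_\theta=\{z:\text{every label in }O(z)\text{ has color }\theta\}.$$

To check (N1), let $y$ reject $w$ and let $z\in\tau(y)\cap Z_\theta$. Then $O(z)$ is nonempty, so the class of $z$ determines $\theta$. If the pair $(z,y)$ is assigned to $z$, then $\theta$ is the color of $y$. At most $d$ pairs are assigned to $y$. Thus (N1) holds with $c=d+1$, for every coloring.

Fix $y'\in\operatorname{supp}p$. By $(*)$, choose $z_1,\dots,z_m\in\tau'(y')$ in turn so that all labels in $O(z_1)\cup\dots\cup O(z_{j-1})$ reject $z_j$. The sets $O(z_j)$ are then pairwise disjoint. For fixed $\theta$, the events $z_j\in Z_\theta$ are therefore independent, and each has probability at least $N^{-(d+1)}$. So $\tau'(y')$ misses some $Z_\theta$ with probability at most $\eta$.

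For some coloring, the labels $y'$ that miss a set have total $p$-mass at most $\eta$. Condition $p$ on the remaining labels. This gives (N2), and (N3) holds with strength $\Delta-2\eta=v$.

**Case 2: $\ell'$ has finite VC dimension.** By the uniform convergence theorem, there is $s$, depending only on $\eta$ and $\ell'$, with the following property. Any $p$ can be replaced by a distribution on at most $s$ labels in its support while changing each rejection probability by at most $\eta$. Take $r=2^{sN}$ and make this replacement. Then (N3) holds.

Choose outputs $z_{y',\theta}\in\tau'(y')$ one at a time, for all $y'\in\operatorname{supp}p$ and $\theta\le N$. At each step, consider every subset $T$ of the earlier outputs for which some label of $\ell$ accepts all of $T$ and rejects $w$. Select one such label for each $T$. At most $r$ labels are selected, so by $(*)$ we can choose the new output to be rejected by all of them. Put $Z_\theta=\{z_{y',\theta}:y'\in\operatorname{supp}p\}$. This gives (N2).

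Suppose a label rejects $w$ and accepts chosen outputs $u_1,\dots,u_m$, listed in order of selection and with multiplicity. When $u_j$ was chosen, the set $\{u_1,\dots,u_{j-1}\}$ was considered. So some label $y_j$ accepts $u_1,\dots,u_{j-1}$ and rejects $u_j$. The labels $y_m,\dots,y_1$ then give a chain of length $m$, so $m\le k$. This proves (N1) with $c=\max\{k,1\}$. ∎

### A.2 Constructing the Class

Fix positive numbers $v_i<\Delta$ that increase to $\Delta$. For $i=1,2,\dots$, choose a naming of ambiguity $c$ and strength $v_i$, with output $w_i$ and distribution $p_i$. Write $P_i=\operatorname{supp}p_i$. We choose the size of the $i$th naming to be $\prod_{j<i}|P_j|$, so that its sets can be indexed by histories:
$$Z^i_{b_1,\dots,b_{i-1}},\qquad (b_1,\dots,b_{i-1})\in P_1\times\dots\times P_{i-1}.$$

Enumerate $\mathcal Z$. For $b\in\prod_iP_i$, let $h_b(i)$ be the first output in
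$$Z^i_{b_1,\dots,b_{i-1}}\cap\tau'(b_i),$$
which is nonempty by (N2). Thus $h_b(i)$ depends only on $b_1,\dots,b_i$. Let $\mathcal H$ be the class of all $h_b$.

**The class is $\ell$-learnable.** Take a sample on which $h_b$ has no $\ell$-loss. Call an example $(i,y)$ *revealing* if $y$ rejects $w_i$. If no example is revealing, the predictor $i\mapsto w_i$ is consistent with the sample.

Otherwise, keep a revealing example $(i^*,y)$ with the largest input. Also keep at most $k$ examples at $i^*$ whose labels define the same flat as all sample labels at $i^*$. By (N1), the label $y$ leaves at most $c$ possibilities for $(b_1,\dots,b_{i^*-1})$. Record the index of the true one. From this information we can construct the predictor that returns

- $h_b(i)$ at inputs $i<i^*$,
- the first output of the retained flat at $i^*$, and
- $w_i$ at inputs $i>i^*$.

This predictor is consistent with the whole sample.

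The usual compression argument [19] now applies. On $n$ examples there are at most $c(n+1)^{k+1}$ descriptions. Each yields a consistent predictor of risk greater than $\epsilon$ with probability at most $(1-\epsilon)^{n-k-1}$. Hence $\mathcal H$ is realizably $\ell$-learnable. Since $\operatorname{cl}_1(\tau(y))=\tau(y)$, we have $\Delta(\ell,\ell)=0$. Lemma 3, whose proof does not use this appendix, shows that $\mathcal H$ is $\ell$-learnable.

**The lower bound for $\ell'$.** Fix a learner with sample size $n$, and let $M>n$. Draw $b_i\sim p_i$ independently, and let $D_b$ be uniform on the examples $(i,b_i)$ with $M<i\le2M$. The hypothesis $h_b$ has zero $\ell'$-risk under $D_b$.

With probability at least $1-n/M$, the test input $i$ is absent from the sample. In that case $b_i$ is independent of the learner's prediction. By (N3), the expected risk, averaged over $b$, is at least $(1-n/M)v_M$. Letting $M\to\infty$ gives $\mathcal E_{\ell'}(\mathcal H)\ge\Delta$. ∎

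## Appendix B. Zero Deficiency Is Sufficient: Proof of Lemma 3

Let $k$ be the height of $\ell$. The first step is a quantitative analogue of decomposing a variety into irreducible components.

**Lemma 5.** For every $r\ge1$, each $T\subseteq\mathcal Z$ is covered by at most $r^k$ flats contained in $\operatorname{cl}_r(T)$.

*Proof.* Build a tree of flats with root $\mathcal Z$. If a node $F$ is contained in $\operatorname{cl}_r(T)$, retain it and stop. Otherwise, choose $w\in F\setminus\operatorname{cl}_r(T)$. There are at most $r$ labels that reject $w$ and whose sets $\tau(y)$ cover $T$. Make the corresponding flats $F\cap\tau(y)$ the children of $F$.

The children cover $T\cap F$, and each is strictly smaller than $F$ because it omits $w$. So the tree has depth at most $k$. At most $r^k$ nodes are retained, and they cover $T$. ∎

*Proof of Lemma 3.* Fix $r\ge1$ and $0<\eta<1$. Let $A$ be a realizable $\ell$-learner that has expected risk at most $\eta$ from $m_0$ examples. Choose $m\ge1/\eta$ so large that $\mathbb P(\operatorname{Bin}(m,\eta)<m_0)\le\eta$.

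For each $y'$, fix a cover of $\tau'(y')$ as in Lemma 5. Describe each flat other than $\mathcal Z$ as the intersection given by exactly $k$ labels of $\ell$, allowing repetitions. Thus at most $kr^k$ labels of $\ell$ are associated with each $y'$.

Given a sample $S$ of $m$ examples labeled in $\mathcal Y'$, do the following.

1. In every possible way, choose an ordered $m_0$-tuple from $S$ and replace each label by one of its associated labels. Run $A$ on each result. Let $G$ consist of these predictors and one constant predictor. Then $|G|\le1+(mkr^k)^{m_0}$.
2. For each output $w$, use fresh randomness to draw a hedge $\phi(w)$ for the finite set $\sigma'_r(w)\cap\mathcal Y'_S$.
3. Return the list $\{\phi\circ g:g\in G\}$.

Fix a distribution $D$ and $h\in\mathcal H$. Let $E$ be the set of examples $(x,y')$ with $h(x)\in\tau'(y')$. On $E$, let $F(x,y')$ be the first flat in the cover of $\tau'(y')$ that contains $h(x)$. We claim that
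$$\mathbb E\min_{g\in G}D\big(E\cap\{g(x)\notin F(x,y')\}\big)\le(k+1)\eta.\tag{3}$$

Only the set $E_1=E\cap\{F(x,y')\ne\mathcal Z\}$ contributes, so (3) is immediate if $D(E_1)\le\eta$. Otherwise, define a distribution $\widetilde D$ on $\mathcal X\times\mathcal Y$. Draw $(x,y')$ from $D$ conditioned on $E_1$, and replace $y'$ by a uniformly chosen one of the $k$ labels describing $F(x,y')$. Then $h$ has zero $\ell$-risk under $\widetilde D$, and every predictor $g$ satisfies
$$D\big(g(x)\notin F(x,y')\mid E_1\big)\le kL_{\widetilde D}(g).$$

With probability at least $1-\eta$, the sample contains at least $m_0$ examples from $E_1$. Conditional on this event, the first $m_0$ of them, relabeled randomly as above, form an i.i.d. sample from $\widetilde D$. This sample is one of the inputs tried in step 1, and $A$ has expected risk at most $\eta$ on it. This proves (3).

Let $g$ attain the minimum in (3). Given $S$, it is independent of $\phi$. If $(x,y')\in E$ and $g(x)\in F(x,y')$, then $g(x)\in\operatorname{cl}_r(\tau'(y'))$, which means $y'\in\sigma'_r(g(x))$. If also $y'\in\mathcal Y'_S$, then $y'$ rejects $\phi(g(x))$ with probability at most $\kappa_r$. Combining this with (1) and (3),
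$$\mathbb E\,D\big(E\cap\{\ell'(\phi(g(x)),y')=1\}\big)\le\kappa_r+(k+2)\eta.$$
Apply Lemma 1, and let $\eta\to0$ and $r\to\infty$. Both conclusions follow. ∎

## Appendix C. Proof of Proposition 1

**The separating class.** Choose a rational $\alpha$ with $1/(2\rho')<\alpha<1/(2\rho)$, and put $\gamma=1/(2\rho)-\alpha$. Choose rationals $q\in(0,1)$ and $t_0>0$ so small that
$$\gamma(1-q)^2/q\ge2\alpha,\qquad 1+\alpha^2t_0^2<2\alpha\rho'.$$
For $j\ge0$, let $t_j=t_0q^j$ and $z_j=(t_j,(-1)^j\alpha t_j^2)$.

Suppose a closed disc of radius $\rho$ contains $z_i$ and $z_l$, and let $i<j<l$. Let $g$ be the function whose graph is the lower boundary of the disc. Then $g(t)-t^2/(2\rho)$ is convex, and $g(t)\le\alpha t^2$ at $t_i$ and $t_l$. Therefore
$$g(t_j)\le\alpha t_j^2-\gamma(t_i-t_j)(t_j-t_l)\le\Big(\alpha-\gamma\frac{(1-q)^2}{q}\Big)t_j^2\le-\alpha t_j^2.$$
By symmetry, the upper boundary at $t_j$ is at least $\alpha t_j^2$. So the disc contains $z_j$.

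Every initial segment of $(z_j)$ thus has $\ell_\rho$-alternation at most $2$. Define $\mathcal H$ by (2), with $z^n_j=z_j$. The count in the proof of Theorem 3 gives $VC(\ell_\rho\circ\mathcal H)<\infty$.

By the choice of $t_0$, the even-indexed points lie in the open disc of radius $\rho'$ about $(0,\rho')$, and the odd-indexed points lie in its mirror image. Given $n$, move the two centers slightly apart to rational points. This gives two disjoint closed discs that still contain, respectively, the even-indexed and odd-indexed points among $z_0,\dots,z_{2^{n+1}-1}$.

Every labeling of block $n$ by these two centers is realizable under $\ell_{\rho'}$, and no output is accepted by both. Take a uniformly random labeling and uniform inputs from the block. Any learner then errs with probability at least $1/2$ on each unseen input. Letting $n\to\infty$ gives $\mathcal E_{\ell_{\rho'}}(\mathcal H)\ge1/2$.

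**The deficiency.** Let $B$ be a closed disc of radius $\rho'$ and let $w\notin B$. The four open discs of radius $\rho$ centered at $w\pm(\rho,0)$ and $w\pm(0,\rho)$ cover the compact set $\{u\in B:\|u-w\|\le\rho\}$. They still cover it after their centers are moved slightly away from $w$ to rational points. Their closures then omit $w$.

Split the rest of $B$ into pieces of diameter at most $\rho/2$, with the number of pieces bounded in terms of $\rho'/\rho$. For each piece, take one of its points and move it a further $\rho/4$ directly away from $w$. A disc of radius $\rho$ about a sufficiently close rational point contains the piece and omits $w$.

So for an $r$ depending only on $\rho'/\rho$, we have $\sigma'_r(w)\subseteq\sigma'(w)$ for all $w$. Hence $\Delta(\ell_\rho,\ell_{\rho'})=0$. ∎
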